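# Intrinsic-VAPE Revisited: A Short Regret Proof on Doubling Metrics with Clipped Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who prices from rich features and sees only purchase decisions would like a guarantee governed by the intrinsic dimension of those features. The main theorem of [1] states one: for $\beta$-Hölder valuations on a space of doubling dimension $m$, some implementation of Intrinsic-VAPE has regret $\tilde O(T^{(m+2\beta)/(m+3\beta)})$ with high probability. We prove this theorem in about a page, with explicit constants and with Hoeffding's lemma as the only imported result. The proof has no multiscale bookkeeping, no analysis of elimination, and no decomposition by gaps. It covers negative valuations, which the model allows and under which the original probe can cause linear regret. A clipped probe repairs this without any further concentration argument. If any policy with the same rate is acceptable, a still shorter count of revenue suffices, even for discontinuous demand.

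## Table of Contents

1. Introduction: the theorem, earlier arguments, and what is simplified.
2. Model: protocol, assumptions, and regret.
3. From doubling metrics to a single net.
4. Intrinsic-VAPE: the three modules and their relation to the original.
5. Main theorems: the tunable bound and the optimized rate.
6. Proof.
7. Extensions and limitations: (a) the rate alone, (b) full trees and unknown dimension, (c) the original probe.
8. Conclusion.

## 1 Introduction

An online seller often knows a great deal about a buyer before naming a price, and afterwards learns only whether the price was accepted. The buyer's description may have hundreds of coordinates while varying in few directions. One hopes that only those directions affect the cost of learning.

The VAPE method of Tullii, Gaucher, Merlis and Perchet [2] estimates the mean valuation from random prices. It then learns a single demand curve over increments above that estimate. Intrinsic-VAPE [1] carries this design to doubling metrics, with a proof sketch that combines a refining context tree and successive elimination. The elimination argument in [2] shows that the best increment survives, compares its sample count with that of the increment played, and sums over dyadic ranges of gaps.

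Our proof rests on two observations. First, calibrating one cell to accuracy $\epsilon$ costs about $\epsilon^{-2}$, and so does learning an entire table of demand estimates. Any cell whose calibration is in doubt can therefore be given its own table. Second, the seller can see exactly when calibration is in doubt. The unbiased probe of [2] uses negative prices, which [1] forbids. Replacing them by zero changes the feedback only if a buyer refuses the item for free. With these observations, one concentration bound and one chain of inequalities finish the proof.

That chain is the classical optimism argument of Auer, Cesa-Bianchi and Fischer [3], with prices rounded down as in Kleinberg and Leighton [4]. Optimism with shared statistics appears in cross-learning [5] and in pricing [6, 7]. The closest version is that of Xu and Wang [8], and our Steps 2–4 have the same outline as theirs. They treat linear valuations bounded away from zero and i.i.d. contexts, and they add markdowns, redirection and an accounting of jumps to handle discontinuous demand. Our contribution is the clipped probe with its rule for assigning tables, and the resulting short proof under all the assumptions of [1].

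The exponent itself can also be obtained by running a separate bandit algorithm in each cell [9, 10], as [2] notes for $m=\beta=1$. That route concerns a different algorithm and imports a bandit regret theorem. Section 7.1 shortens it as well, using no confidence intervals or gaps for suboptimal prices.

**Roadmap.** Sections 2–4 fix the model, the cells and the algorithm. Section 5 states the bounds and Section 6 proves them. The main theorem does not depend on Section 7.

## 2 Model

### 2.1 Posted prices and additive valuations

In round $t=1,\dots,T$ the seller sees a context $x_t\in\mathcal X$, which may depend arbitrarily on the past. She posts $p_t\in[0,B_y]$ and observes $o_t=\mathbf 1\{p_t\le y_t\}$, where $y_t=g(x_t)+\xi_t$. The assumptions are those of [1].

- The metric space $(\mathcal X,\rho)$ has diameter at most $B_x$, and each ball is covered by at most $2^m$ balls of half its radius.
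- We have $|g|\le B_g$ and $|g(x)-g(x')|\le L_g\,\rho(x,x')^\beta$, with $0<\beta\le1$.
- Each $\xi_t$ is drawn from a fixed centered law on $[-B_\xi,B_\xi]$, independently of everything that precedes it. The demand $D(\delta)=\mathbb P(\xi_t\ge\delta)$ is $L_\xi$-Lipschitz.

Here $B_y=B_g+B_\xi$. Valuations may be negative, but prices may not.

### 2.2 Revenue, regret and units

The expected revenue is $\pi(x,p)=p\,D(p-g(x))$. Let $p^*(x)$ maximize it over $[0,B_y]$, with value $\pi^*(x)$. The regret is
$$R_T=\sum_{t=1}^T\big(\pi^*(x_t)-\pi(x_t,p_t)\big).$$

Except in the statement of Theorem 3, we measure money in units of $B_y$. Then $|y_t|\le1$, prices lie in $[0,1]$, and the two smoothness constants become $H=L_g/B_y$ and $L=B_yL_\xi$. Throughout, $T\ge2$, $\ell=3\log T$, and $\epsilon\in[1/T,1]$ is a tolerance.

## 3 From doubling metrics to a single net

Let $r=\frac12(\epsilon/(4H))^{1/\beta}$. An arriving context joins the oldest cell whose center is within distance $r$. If there is none, it becomes the center of a new cell. Within a cell, $g$ varies by at most $H(2r)^\beta=\epsilon/4$. The usual packing argument bounds the number $M$ of cells opened.

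**Lemma 1.** $M\le(G/\epsilon)^{m/\beta}$, *where* $G=1+32HB_x^\beta$.

*Proof.* Take the least integer $j\ge0$ with $2^{-j}B_x\le r/2$. Then $2^j\le\max\{1,4B_x/r\}\le(G/\epsilon)^{1/\beta}$. Applying the doubling property $j$ times covers $\mathcal X$ by at most $2^{mj}$ balls of radius at most $r/2$. Cell centers are more than $r$ apart, so each ball contains at most one. ∎

## 4 Intrinsic-VAPE: clipped calibration with optimistic increments

### 4.1 Module I: valuation approximation

The first $n=\lceil64\ell/\epsilon^2\rceil$ visits to a cell $u$ are *calibration rounds*. In each, draw a fresh $W_t\sim\mathrm{Unif}[-1,1]$ and post $\max\{W_t,0\}$. Afterwards, fix $\hat g_u\in[-1,1]$ to be the average of $2o_t-1$ over these rounds. All later visits are *optimization rounds*.

### 4.2 Module II: pooled demand estimation

The increment grid is $\mathcal K=\epsilon\mathbb Z\cap[-1,2]$, so $|\mathcal K|\le4/\epsilon$. A *table* has one entry for each $\delta\in\mathcal K$. The entry holds a play count $N(\delta)$ and a sale frequency $\hat D(\delta)$, both initially zero. Its confidence radius is
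$$b(\delta)=\sqrt{\ell/(N(\delta)\vee1)}+L\epsilon .$$
All calibrated cells use one common table, with one exception: **a cell in which a zero price was refused during calibration uses a private table.**

### 4.3 Module III: choosing the increment

In an optimization round in cell $u$, call $\delta\in\mathcal K$ *feasible* if $\hat g_u+\delta\in[0,1]$. Using the cell's table, choose the smallest feasible $\delta_t$ that maximizes
$$\mathrm{UCB}(\delta)=(\hat g_u+\delta+\epsilon)\big(\hat D(\delta)+b(\delta)\big).$$
Post $p_t=\hat g_u+\delta_t$ and record $o_t$ in that entry.

### 4.4 Relation to the original specification

The index is that of [1, §4.2], and maximizing it is one of the two selection rules offered in [1, §4.3]. The elimination test, applied afresh at each context as in [2], cannot remove the increment with the largest upper bound, so it need not be computed. Our cells play the role of the leaves of the context tree. Section 7.2 shows that keeping the coarser levels is harmless.

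The substantive change concerns negative valuations. The original probe posts a uniform price in $[0,1]$ and averages $o_t$, which estimates $\mathbb E\max\{y_t,0\}$. When valuations are nonnegative, our algorithm has a single table, and our proof also covers the original probe. Otherwise that probe can cause linear regret (Section 7.3), so a repair is needed.

## 5 Main theorems: intrinsic-dimension regret with explicit constants

Let $Q\le M$ be the number of tables used. For nonnegative valuations, $Q\le1$.

**Theorem 2 (tunable form).** *With probability at least $1-14/T^3$,*
$$R_T\le(5+4L)\,T\epsilon+\frac{16\,Q\ell}{\epsilon^2}+\frac{65\,M\ell}{\epsilon^2}.$$

The three terms pay for approximation, demand learning and calibration. Together with Lemma 1, this gives the bound (6)–(7) of [1]. Now set $\epsilon_*=G\,(\ell/T)^{\beta/(m+3\beta)}$.

**Theorem 3 (the main theorem of [1]).** *Run the algorithm with $\epsilon=\min\{\epsilon_*,1\}$. With probability at least $1-14/T^3\ge1-4/T$, the regret in the original units satisfies*
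$$R_T\le(86+4B_yL_\xi)\,(B_y+32L_gB_x^\beta)\;T^{\frac{m+2\beta}{m+3\beta}}\,(3\log T)^{\frac{\beta}{m+3\beta}}.$$

Since $B_x^\beta\le1+B_x$, the prefactor is at most a fixed polynomial in $(B_x,B_g,B_\xi,L_g,L_\xi)$, independent of $m$ and $\beta$.

## 6 Proof: why one concentration bound suffices

**Step 0: the good event.** Let $\mathcal F_t$ be generated by all variables up to and including the arrival of $x_t$. Let $Z_t\in[0,1]$ be determined by the end of round $t$, and put $\mu_t=\mathbb E[Z_t\mid\mathcal F_t]$. Suppose a rule decides from $\mathcal F_t$ whether to select round $t$. For fixed $i\ge1$, let $I$ consist of the first $i$ selected rounds, or all of them if there are fewer. Then
$$\mathbb P\Big(|I|=i\ \text{ and }\ \Big|\sum_{t\in I}(Z_t-\mu_t)\Big|>\sqrt{\ell i}\Big)\le2e^{-2\ell}=2T^{-6}.\tag{1}$$
Indeed, Hoeffding's lemma [11] states that $\mathbb E[e^{\lambda(Z_t-\mu_t)}\mid\mathcal F_t]\le e^{\lambda^2/8}$ for real $\lambda$. Hence $\exp\sum_{t\in I}(\lambda(Z_t-\mu_t)-\lambda^2/8)$ has mean at most 1. Markov's inequality with $\lambda=\pm4\sqrt{\ell/i}$ gives (1).

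We choose $Z_t$ as follows.

- In a calibration round, $Z_t=\mathbf 1\{W_t\le y_t\}$ is the answer the unclipped price would have received. Since $|y_t|\le1$ and the noise is centered, $2\mu_t-1=g(x_t)$.
- In an optimization round in cell $u$, $Z_t=o_t$. Then $\mu_t=D(\delta_t+e_t)$, where $e_t=\hat g_u-g(x_t)$.

Number the cells in order of opening. Apply (1) to the calibration rounds of each cell with $i=n$, and to the plays of each table entry with every $i\le T$. There are at most $T$ cells, $T+1$ tables and $4T$ increments, so this takes at most $T+4T^2(T+1)\le7T^3$ applications. With probability at least $1-14/T^3$, none of these deviations occurs. We work on this event.

**Step 1: rounds that share a table have nearly the same error.** We claim that
$$|e_s-e_t|\le\epsilon\quad\text{whenever rounds $s$ and $t$ use the same table.}\tag{2}$$
For a private table, both rounds lie in one cell, so $|e_s-e_t|=|g(x_s)-g(x_t)|\le\epsilon/4$.

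Now let $u$ use the common table. In each of its calibration rounds, either $W_s$ itself was posted, or $W_s<0$ and the buyer accepted price zero. In both cases $o_s=Z_s$. Thus $\hat g_u$ is within $2\sqrt{\ell/n}\le\epsilon/4$ of an average of values of $g$ on the cell. Every round that uses the common table therefore has $|e_t|\le\epsilon/2$, which proves (2).

**Step 2: the table is accurate for the current buyer.** Fix an optimization round $t$ in cell $u$. The price $\hat g_u+\delta$ sells with probability $q(\delta)=D(\delta+e_t)$. By (2), every observation already in entry $\delta$ had conditional mean within $L\epsilon$ of $q(\delta)$. Hence
$$|\hat D(\delta)-q(\delta)|\le b(\delta).\tag{3}$$
This also holds for an empty entry, where $b(\delta)\ge1$.

**Step 3: the round loses at most $\epsilon+4b(\delta_t)$.** This is immediate if $p^*(x_t)<\epsilon$. Otherwise some feasible $\delta$ satisfies $p^*(x_t)-\epsilon<\hat g_u+\delta\le p^*(x_t)$. Monotonicity of $D$ and (3) give
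$$\begin{aligned}\pi^*(x_t)&\le(\hat g_u+\delta+\epsilon)\,q(\delta)\le\mathrm{UCB}(\delta)\le\mathrm{UCB}(\delta_t)\\&\le(p_t+\epsilon)\big(q(\delta_t)+2b(\delta_t)\big)\le\pi(x_t,p_t)+\epsilon+4b(\delta_t).\end{aligned}$$

**Step 4: sum the losses.** For an entry played $k$ times, the square-root parts of its radii sum to
$$\sum_{i=0}^{k-1}\sqrt{\ell/(i\vee1)}\le2\sqrt{\ell k}\le\epsilon k+\ell/\epsilon .$$
There are at most $4Q/\epsilon$ entries and at most $T$ plays. So optimization rounds lose at most
$$(1+4L)T\epsilon+4\big(T\epsilon+4Q\ell/\epsilon^2\big).$$
Calibration rounds lose at most $Mn\le65M\ell/\epsilon^2$. This proves Theorem 2. ∎

**Step 5: tune the tolerance.** For $\epsilon\ge\epsilon_*$, Lemma 1 gives
$$Q\le M\le(T/\ell)^{m/(m+3\beta)}\le T\epsilon^3/\ell.\tag{4}$$
Note that $\epsilon_*\ge1/T$. If $\epsilon_*\le1$, Theorem 2 yields $R_T\le(86+4L)T\epsilon_*$. If $\epsilon_*>1$, the same bound follows from $R_T\le T$. Multiplying by $B_y$ proves Theorem 3. ∎

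**The original probe.** For nonnegative valuations, the probe of [1] has $\mathbb E[o_t\mid\mathcal F_t]=g(x_t)$. Taking $Z_t=o_t$ in calibration gives $|e_t|\le\epsilon/2$ in every cell, and Steps 2–5 apply unchanged with a single table.

## 7 Extensions and limitations: beyond the basic implementation

### 7.1 (a) The rate without calibration or pooling

Suppose any policy is acceptable. Keep the cells of Section 3 and use the prices $\epsilon\mathbb Z\cap[0,1]$. For each cell and price, let $N$ be the number of offers so far and $V$ the revenue they collected. With $A=\ell/\epsilon$, post the price that maximizes $(V+A)/N$ in the current cell, reading $A/0$ as $+\infty$ and breaking ties downward.

Bonuses of order $1/N$ appear in [12, 13, 14]. That one reliable arm secures the revenue of an optimistic rule, whatever the other arms do, is shown for UCB in [15].

**Proposition 4.** *With probability at least $1-4/T^4$, this policy has $R_T\le6T\epsilon+5M\ell/\epsilon^2$. The noise need not be centered, and $D$ need not be continuous.*

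*Proof.* Let $\bar p(x)$ be $\max\{p^*(x)-\epsilon,0\}$ rounded down to the grid. For $x,x'$ in one cell,
$$\pi(x',\bar p(x))\ge\pi^*(x)-2\epsilon.\tag{5}$$
Indeed, either $p^*(x)<\epsilon$, or every noise value that gives a sale at $(x,p^*(x))$ also gives one at $(x',\bar p(x))$.

Apply (1) with $Z_t=p_to_t$ to the set of all rounds, and, for each cell center $c$ and each $i\le T$, to the offers of $\bar p(c)$ in that cell. This takes at most $2T^2$ applications. Assume none of the deviations occurs, and note that $\sqrt{\ell i}\le\epsilon i+A$.

By (5), the index of $\bar p(c)$ never falls below $v=\pi^*(c)-3\epsilon$. A price offered $k$ times in this cell had index at least $v$ at its last offer. It therefore collected at least $(k-1)v-A\ge kv-2A$. Also by (5), $v\ge\pi^*(x)-5\epsilon$ throughout the cell. Summing over the at most $2M/\epsilon$ pairs of a cell and a price,
$$\sum_t\pi^*(x_t)-5T\epsilon-\frac{4MA}{\epsilon}\le\sum_tp_to_t\le\sum_t\pi(x_t,p_t)+T\epsilon+A.$$
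Rearranging proves the claim. ∎

By (4), the tuning of Theorem 3 gives $R_T\le11T\epsilon_*$, with no dependence on $L_\xi$.

### 7.2 (b) Full context trees and unknown dimension

**Coarser levels.** Steps 0–4 work for any cells on which $g$ varies by at most $\epsilon/4$. The successive covers in Lemma 1 define a tree of nested cells, by assigning each point of a cell to the first child ball containing it. Its leaves at depth $j$ are small enough, and each level has at most $(G/\epsilon)^{m/\beta}$ nodes. Probing each internal node up to $n$ times before splitting it, in the manner of [1], multiplies the calibration bound by at most the logarithmic factor $j+1$.

**Unknown $m$.** Start with $\epsilon=(\ell/T)^{1/3}$. Whenever a context would raise the number of cells above $T\epsilon^3/\ell$, discard all data and restart with $\epsilon$ doubled. Once $\epsilon>1$, post any price. Steps 0–4 apply to each run conditionally on its past and bound its regret by $(86+4L)T\epsilon$. By (4), a run with $\epsilon\ge\epsilon_*$ is never abandoned, so the tolerances sum to at most $4\epsilon_*$. There are at most $T$ runs. Theorem 3 thus holds with an extra factor 4 and failure probability at most $14/T^2$.

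### 7.3 (c) Why the original probe needs repair

**Proposition 5.** *Run the algorithm of Section 4 with the probe of [1] and one table for all cells. Suppose $\epsilon\to0$ and $T\epsilon^2/\log T\to\infty$. On a two-context instance, $R_T\ge T/512-o(T)$ with probability tending to one.*

*Proof.* Take $\xi_t\sim\mathrm{Unif}[-\frac12,\frac12]$ and contexts $a,a'$ at distance 1, with $g(a)=-\frac12$ and $g(a')=0$. Present $a$ for the first $\lfloor T/2\rfloor$ rounds and $a'$ afterwards. Calibration takes $o(T)$ rounds. Work on the event of Step 0, now with $Z_t=o_t$ throughout.

Almost surely nothing sells at $a$. Its estimate is 0, its feasible increments lie in $[0,1]$, and their indices $(\delta+\epsilon)b(\delta)$ never increase. Some increment is played $\Omega(T\epsilon)$ times. At its last play, its index is both maximal and $o(1)$. So when $a'$ first arrives, $\hat D(\delta)=0$ and $b(\delta)=o(1)$ uniformly over increments in $[\frac1{16},1]$.

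The estimate at $a'$ is $\mathbb E\max\{\xi_t,0\}+o(1)=\frac18+o(1)$. The increment nearest $-\frac1{16}$ was infeasible at $a$, so its entry holds only data from $a'$ and satisfies (3). Its index therefore stays above $\frac1{16}\cdot\frac7{16}-o(1)$. No increment of at least $\frac1{16}$ is played again, and every optimization price $p$ at $a'$ is at most $\frac3{16}+o(1)$. Each such round loses
$$\tfrac1{16}-p\big(\tfrac12-p\big)=\big(\tfrac14-p\big)^2\ge\tfrac1{256}-o(1).\qquad∎$$

### 7.4 Limitations

A single refused zero price removes a cell from the common table. This preserves the worst-case rate, but little data is pooled when negative valuations are frequent. We prove no minimax lower bound.

## 8 Conclusion: what pooling buys and an open problem

The theorem of [1] follows once rounds that share demand data have nearly equal valuation errors. The clipped probe lets the seller enforce this with nonnegative prices alone. Pooling reduces the demand-learning term from $M\epsilon^{-2}$ to $\epsilon^{-2}$, up to logarithms, but calibration still costs $M\epsilon^{-2}$. This is why a policy with no pooling reaches the same exponent. We leave open whether a shared demand curve can also make calibration cheaper, a question tied to the optimality conjecture in [1].
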